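# The Price of Secrecy in Multi-Source Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Secure Multi-Source Multicast* (SMSM), $m$ sources with independent private keys communicate over an acyclic network of unit-capacity links, and an eavesdropper who taps any $w$ links must learn nothing. When the min-cuts exceed $w$ per source, secrecy costs between $w$ and $mw$ units of sum rate at a single destination. Finding the rate region has been an open problem.

We show that, for every fixed $m\ge2$ and $w\ge1$, it is undecidable whether the cost equals $w$, even with one destination. The proof gives the exact sum capacity of a family of networks in terms of an arbitrary linear optimization over the almost entropic cone. It also gives networks in which nonlinear codes pay $w$, while all linear codes pay nearly $mw$.

We then give two positive results for one destination and deterministic relays. Under the same min-cut assumption, encrypting each source separately is optimal if and only if one canonical minimum cut contains, for each source, $w$ links that no other source reaches. For two sources and one tapped link, we find the rate region unless exactly one source has such a link in that cut. The remaining case is undecidable.

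## I. Introduction

Two basic problems of network coding are solved by minimum cuts. Several sources can multicast at any rates that satisfy the cut-set bounds [3], [4]. One source can multicast securely, against an eavesdropper (Eve) who taps any $w$ unit-capacity links, at the min-cut minus $w$ [2]. Linear codes are optimal in both problems.

SMSM combines the two. If each of $m$ sources runs the single-source scheme with its own keys, the sum rate drops by $mw$, although Eve still taps only $w$ links. Cohen, Cohen, Médard and Gurewitz [1] point out this apparent waste. They note that the scheme has no matching converse and that the rate region is open; see also [5, Section VI]. They avoid the loss by weakening the requirement to individual security. Here we keep the original requirement, and ask whether secrecy is paid for once or once per source.

Cai and Yeung [6] give a rank test for the security of a given linear code. Chan and Grant [7] study capacity regions through entropy functions. Secure network coding is known to be hard when wiretap sets are restricted or capacities are unequal [7], [8].

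The closest work is that of Huang, Ho, Langberg and Kliewer [9], who reduce multiple unicast to secure unicast with unit capacities and one tapped link. Their reduction lets relays generate keys, and the number of key-generating nodes grows with the instance. Chaudhuri, Langberg and Effros [10] solve secure unicast with one key-generating node, and ask about more than one. These results leave open the case of a fixed number of sources, in particular two.

### Main Contribution

We show that two sources, one destination and one tapped link already capture linear optimization over the almost entropic cone. For each such problem we build a network whose rate region is a polygon, with one side determined by the optimal value. The construction extends to every $m\ge2$ and $w\ge1$. With a theorem of Yashfe [11], it shows that the SMSM rate region has no decidable description. It also shows that linear codes can lose almost the whole difference between paying once and paying $m$ times.

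The opposite question, whether secrecy must be paid for once per source, has a simple answer. For one destination and min-cuts larger than $w$ per source, one maximum-flow computation decides it. In that setting we obtain the converse missing in [1] for exactly those networks where it is true.

Several ideas come from earlier work. Embedding entropy functions in networks is due to Chan and Grant [12]. Key cancellation at relays appears in [8], [9], and key alignment in [13]. Kamath *et al.* [14] simulate many sessions with two interfering ones. Our product of costs is modeled on the lexicographic products of Blasiak, Kleinberg and Lubetzky [15]. For networks with general demands, the insufficiency of linear codes is due to Dougherty, Freiling and Zeger [16], and the undecidability of solvability to Li [17].

Section II gives the model and Section III the results. Sections IV and V prove the two directions of the main theorem. Section VI proves the positive results, Section VII derives the corollaries, and Section VIII concludes.

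## II. Model and Problem Formulation

A network is a finite acyclic directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$. The sources $\mathcal S=\{1,\dots,m\}$ have no incoming links, and every node is reachable from a source. We consider one destination $d$, except in Remark 2.

Source $s$ holds $X_s$, which consists of a uniform message $M_s$ and private randomness. The $X_s$ are independent. Each link $e$ carries a packet $Y_e$ of $N$ bits. This packet is a function of $X_s$ if $e$ leaves source $s$, and otherwise a function of the packets entering its tail. The rate of source $s$ is $H(M_s)/N$.

**Definition 1.** A rate vector is *achievable* if it is the limit of the rates of codes with $N\to\infty$ that are

1. *reliable:* $d$ recovers $M_{\mathcal S}$ with vanishing error probability;
2. *secure:* $I(M_{\mathcal S};Y_W)=o(N)$ for every $W\subseteq\mathcal E$ with $|W|\le w$.

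The set of achievable vectors is the *rate region* $\mathcal R$. It is closed and convex. We write $R(A)=\sum_{s\in A}R_s$.

In a *linear* code, messages and keys are uniform vectors over a finite field, all encoding maps are linear, and lengths are counted in field symbols.

**Remark 1.** All our codes have zero error and zero leakage, so the results also hold under those requirements. Definition 1(3) of [1] asks only that each $M_s$ separately be hidden. Theorems 1 and 2 and the corollaries hold under that definition too, since their converses use nothing more. Theorem 3 uses joint secrecy.

### A. Cuts and Private Links

For $U\subseteq\mathcal V$, let $\partial U$ be the set of links leaving $U$. For $A\subseteq\mathcal S$, let $\rho(A)$ be the minimum of $|\partial U|$ over $A\subseteq U\subseteq\mathcal V\setminus\{d\}$, and put $\rho=\rho(\mathcal S)$.

By submodularity, one minimizer $U_A$ is contained in all the others, and $U_A\subseteq U_{\mathcal S}$. We call $C_A=\partial U_A$ the *first cut* of $A$. A maximum-flow computation finds it. A link is *private* to source $s$ if it is reachable from $s$ and from no other source.

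Encrypting each source separately achieves
$$\mathcal R_{\rm sep}=\{R\ge0:\ R(A)\le\rho(A)-w|A|\ \text{ for all }A\subseteq\mathcal S\}.$$
This region has an interior when
$$\rho(A)>w|A|\quad\text{for all nonempty }A\subseteq\mathcal S.\tag{1}$$

The *penalty* of the network is $\pi=\rho-\max_{R\in\mathcal R}R(\mathcal S)$. Define $\pi_{\rm lin}$ in the same way using linear codes over arbitrary finite fields. Under (1), Lemmas 2 and 3 below give $w\le\pi\le\pi_{\rm lin}\le mw$.

### B. Costs on the Entropy Cone

Let $\bar\Gamma_n^*$ be the closure of the set of entropy functions $h(A)=H(U_i:i\in A)$, $A\subseteq[n]$, of finite random variables. It is a convex cone [18], and its members are called *almost entropic*. Write $h(A|B)=h(A\cup B)-h(B)$.

**Definition 2.** A *cost* is a finite sum $c(h)=\sum_jh(i_j|B_j)$ with $i_j\in[n]$ and $B_j\subseteq[n]$. Terms may repeat, and $|c|$ is their number. Put
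$$\lambda(c)=\min\{c(h):h\in\bar\Gamma_n^*,\ h([n])=1\}.$$
Let $\lambda_{\rm lin}(c)$ be the infimum of $c(h)/h([n])$ over nonzero rank functions of $n$ subspaces over a finite field.

Clearly $0\le\lambda\le\lambda_{\rm lin}\le|c|$.

Costs express every integer linear form $f(h)$. Substitute $-h(A)=h([n]|A)-h([n])$ in its negative terms and apply the chain rule. This gives a cost $c$ and an integer $t$ with
$$c(h)=f(h)+t\,h([n]).\tag{2}$$
The minimum of $f$ on $\{h\in\bar\Gamma_n^*:h([n])=1\}$ is then $\lambda(c)-t$. By adding copies of $h([n])$, we may assume $t\ge2$ and $\lambda(c)\ge2$.

## III. Main Results

### A. Paying Once

**Theorem 1.** *Fix $m\ge2$ and $w\ge1$. Given a cost $c$ on $n\ge2$ variables and an integer $b\ge1$, put*
$$k=n+|c|,\qquad\theta=\min\Big\{1,\frac b{1+\lambda(c)}\Big\}.$$
*There is an explicit network $\mathcal G(c,b)$ with $m$ sources and one destination, satisfying (1), whose penalty is*
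$$\pi=w+(m-1)\,w\,\frac k{k+1}\,(1-\theta).\tag{3}$$
*For $m=2$, its rate region is*
$$\mathcal R=\Big\{(wR_1,wR_2):\ 0\le R_1,R_2\le k,\quad R_1+\Big(1+\frac1k\Big)R_2\le2k+\theta\Big\}.\tag{4}$$
*Moreover, $\pi_{\rm lin}$ is at least the right side of (3) with $\lambda_{\rm lin}$ in place of $\lambda$.*

In the following corollaries, $m\ge2$ and $w\ge1$ are fixed. Networks have $m$ sources and one destination, and satisfy (1).

**Corollary 1.** *No algorithm decides whether a given network has $\pi=w$. For $m=2$, no algorithm decides whether a given pair of equal integer rates is achievable in a given network.*

**Corollary 2.** *For every $\delta>0$, some network has $\pi=w$ and $\pi_{\rm lin}\ge mw-\delta$.*

The midpoint of $[w,mw]$ estimates $\pi$ to within $(m-1)w/2$ without looking at the network.

**Corollary 3.** *Suppose that an algorithm estimates $\pi$ on all networks to within a constant smaller than $(m-1)w/2$. Then an algorithm computes, to any requested precision, the minimum of any integer linear form on $\{h\in\bar\Gamma_n^*:h([n])=1\}$, for any $n$.*

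The computability of this minimum is left open in [19], and we do not decide it here.

### B. Paying Once per Source

**Theorem 2.** *Consider any network with one destination, and any $m,w\ge1$.*

1. *If $C_{\mathcal S}$ contains $w$ private links of every source, then $\mathcal R=\mathcal R_{\rm sep}$.*
2. *If it does not, and (1) holds, then $\pi\le mw-1/(\rho+1)$. In particular, $\mathcal R\ne\mathcal R_{\rm sep}$.*

### C. Two Sources and One Tapped Link

Write $\rho_s=\rho(\{s\})$. Let $\beta_s=1$ if $C_{\{s\}}$ contains a private link of $s$, and $\beta_s=0$ otherwise.

**Theorem 3.** *Let $m=2$ and $w=1$, with one destination. If $C_{\mathcal S}$ contains no private link, then*
$$\mathcal R=\{R\ge0:\ R_1\le\rho_1-\beta_1,\quad R_2\le\rho_2-\beta_2,\quad R_1+R_2\le\rho-1\}.$$

For $m=2$, $w=1$ and networks satisfying (1), the results combine as follows.

| Sources with a private link in $C_{\mathcal S}$ | Penalty | Rate region |
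|---|---|---|
| neither | $\pi=1$ | Theorem 3 |
| both | $\pi=2$ | $\mathcal R_{\rm sep}$ |
| exactly one | $1\le\pi<2$ | membership is undecidable |

The last entry follows from Corollary 1, because the first two cases can be recognized and solved.

## IV. Code Construction and a Proof of Achievability (Theorem 1)

Source 1 will share its key with every relay, so only links leaving the other sources need further keys. To pay once, those further keys must be removed inside the network. Each reaches the relays that remove it through $n$ *wires*, on which it interferes with $M_1$. The total interference is a prescribed sum of conditional entropies of the $n$ pieces of the key.

### A. The Network

A *bundle* is a set of $w$ parallel links. Each arrow below is one bundle unless stated otherwise.

Number the terms of $c$ by $j=n+1,\dots,k$. For $j\le n$, put $(i_j,B_j)=(j,\{1,\dots,j-1\})$. These first $n$ terms sum to $h([n])$, so the cost formed by all $k$ terms has minimum
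$$\Lambda=1+\lambda(c).$$

For each source $s\in\{2,\dots,m\}$, build a separate *module* as follows.

1. There are $k$ bundles $1\to o$, there are $b$ bundles $o\to g$, and there is one bundle $s\to r$.
2. For each $j\in[k]$, there is a path $o\to u_j\to v_j\to t_j\to y_j\to d$. Node $t_j$ also receives a bundle from $g$, and bundles from $v_i$ and $y_i$ for every $i\in B_j$.
3. For each $i\in[n]$, let $j_1>\dots>j_p=i$ be the indices $j$ with $i_j=i$. Add $r\to u_{j_1}$, and add $v_{j_l}\to u_{j_{l+1}}$ for $l<p$. The resulting path from $r$ to $v_i$ is *wire $i$*.
4. For each $l\in[k]$, there is a path $s\to\mu_l\to d$. Node $\mu_l$ also receives a bundle from $o$, and bundles from $v_i$ and $y_i$ for every $i\in[n]$.

The modules share only source 1 and $d$. Finally, add a node $z$, a bundle $1\to z$, and a bundle from $z$ to every other non-source node.

The network is acyclic. A topological order lists the sources and $z,o,g,r$, then the pairs $u_j,v_j$ by decreasing $j$, then the pairs $t_j,y_j$ by increasing $j$, then the $\mu_l$ and $d$.

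Extend the paths in item 2 back to source 1. Together with the paths in item 4 and $1\to z\to d$, they are link-disjoint and use every link entering $d$. Hence
$$\rho=(2k(m-1)+1)w.$$
Each source starts at least $k\ge2$ of these paths of bundles, so (1) holds.

### B. Codebook Generation

**Lemma 1.** *Let $\sum_jh(i_j|B_j)$ be a cost with minimum $\lambda$, and let $\epsilon>0$. For all large $\ell$, there are integers $L\in[\ell,(1+\epsilon)\ell]$ and $p_j\le L$, and maps $\phi_i:\{0,1\}^\ell\to\{0,1\}^L$, with the following properties.*

1. *Every $K\in\{0,1\}^\ell$ is determined by $(\phi_i(K))_{i\in[n]}$.*
2. *For every $j$, the word $\phi_{i_j}(K)$ is determined by its first $p_j$ bits and $(\phi_i(K))_{i\in B_j}$.*
3. *$\sum_jp_j\le(\lambda+\epsilon)\ell$, and each $p_j\to\infty$ as $\ell\to\infty$.*

*Proof.* For small $\delta>0$, choose $U_1,\dots,U_n$ with joint entropy $H>0$ and cost at most $(\lambda+\delta)H$. Take $\nu=\lceil(1+\delta)\ell/H\rceil$ independent copies, and put
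$$L=\lceil\nu(1+\delta)H\rceil,\qquad p_j=\big\lceil\nu\big(H(U_{i_j}|U_{B_j})+\delta H\big)\big\rceil.$$
Give every possible value of every $U_i^\nu$ an independent uniform $L$-bit label.

The random-binning proof of the Slepian–Wolf theorem [20] supplies decoders whose error probabilities vanish. They recover each $U_i^\nu$ from its label, and each $U_{i_j}^\nu$ from $U_{B_j}^\nu$ and the first $p_j$ bits of its label.

Fix labels for which all decoders succeed together with probability at least $1/2$. By the asymptotic equipartition property, they succeed on at least $2^{\nu H-o(\nu)}\ge2^\ell$ outcomes. Index $2^\ell$ of these outcomes by $K$, and let $\phi_i(K)$ be the label of the $i$-th component. For small enough $\delta$, all three properties hold. ∎

### C. Source and Legitimate Node Encodings

Choose a large field $\mathbb F_q$ of characteristic two, and vectors $\alpha_e\in\mathbb F_q^w$, $e\in\mathcal E$, any $w$ of which are independent. The following masking is repeated, with fresh keys, at every symbol position.

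Source 1 draws a uniform $Z\in\mathbb F_q^w$. Each link $e$ entering or leaving $z$ carries $\langle\alpha_e,Z\rangle$, so every non-source node learns $Z$. On every other link that does not leave one of the sources $2,\dots,m$, the tail adds $\langle\alpha_e,Z\rangle$ to its symbol and the head removes it. Below we describe only the unmasked symbols on these links. They do not depend on $Z$.

At prescribed positions, a source $s\ge2$ is silent. At the other positions it draws a uniform key $K\in\mathbb F_q^w$. It sends $\langle\alpha_e,K\rangle$ on each link $e$ to $r$, and a fresh message symbol plus $\langle\alpha_e,K\rangle$ on each link $e$ to a node $\mu_l$.

Thus $r$ learns the key. Over positions that use $\ell$ key bits, each $\mu_l$ receives $\ell$ message bits, which anyone who knows the key can unmask.

### D. Reliability

Measure rates in bundles. A module has three modes. For each, we give the rates of $M_1$ and $M_s$ through the module.

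*Mode 1: the key is removed.* Apply Lemma 1 to all $k$ terms, with $\ell$ a multiple of $w\log_2q$. Use $L$ bits of each bundle, and let $K$ now denote $\ell$ key bits of source $s$.

Node $o$ forms words $x_j\in\{0,1\}^L$, each consisting of $p_j$ zeros followed by $L-p_j$ fresh bits of $M_1$. The bundle $u_j\to v_j$ carries
$$Q_j=\phi_{i_j}(K)+x_j.$$
To arrange this, $r$ sends $\phi_i(K)$ into wire $i$. Node $o$ sends $x_j$ to $u_j$ if $u_j$ is first on its wire, and $x_j+x_{j'}$ if $u_j$ follows $v_{j'}$. Node $u_j$ adds its two inputs. Node $v_j$ copies $Q_j$ to all its outputs, and $y_j$ does the same with the word from $t_j$.

By induction on $j$, node $t_j$ recovers $x_j$. Indeed, it learns $Q_i$ and $x_i$, and hence $\phi_i(K)$, for every $i\in B_j$. The first $p_j$ bits of $Q_j$ then determine $\phi_{i_j}(K)$, and so $x_j$.

Node $t_j$ sends the $L-p_j$ message bits of $x_j$, together with $p_j$ further bits of $M_1$ supplied through $g$. Each $\mu_l$ learns all $\phi_i(K)$, recovers $K$, and sends its $\ell$ bits of $M_s$ to $d$.

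As $\epsilon\to0$, the rates tend to $(k,k)$. The load on $o\to g$ is at most $\Lambda+\epsilon$.

*Mode 2: the key is forwarded.* Let $u_j$ be first on wire 1. Send the key along $r\to u_j\to v_j\to t_j\to y_j\to d$, and let each $\mu_l$ forward its input from $s$. Send $M_1$ on the other $k-1$ paths of item 2. The rates are $(k-1,k)$.

*Mode 3: source $s$ is silent.* Send $M_1$ on the $k$ paths of item 2 and the $k$ paths $o\to\mu_l\to d$. The rates are $(2k,0)$.

Every mode respects all capacities except possibly those of $1\to o$ and $o\to g$. Since nodes process whole packets, only the total loads on these bundles matter.

Use the modes in proportions $\theta$, $\tau$ and $1-\theta-\tau$. In the limit, the load on $o\to g$ is at most $\theta\Lambda\le b$, and the rates are
$$\big(2k-k\theta-(k+1)\tau,\ \ k(\theta+\tau)\big).$$
The first coordinate is also the load on $1\to o$. It is at most $k$ whenever
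$$\frac{k(1-\theta)}{k+1}\le\tau\le1-\theta.$$
Any excess due to $\epsilon$ or rounding is absorbed by lengthening the packets by a factor tending to one.

The two extreme values of $\tau$ give
$$\Big(k,\ \frac{k(k+\theta)}{k+1}\Big)\qquad\text{and}\qquad(k-1+\theta,\ k).$$
These are the maximal vertices of (4). Using the first in every module gives the sum rate
$$(m-1)\Big(2k-\frac{k(1-\theta)}{k+1}\Big),\tag{5}$$
in bundles, which corresponds to (3).

### E. Information Leakage at the Eavesdropper

Fix at most $w$ links. Their vectors $\alpha_e$ are independent. Given the messages and the keys of sources $2,\dots,m$, the observed symbols masked by $Z$ are therefore jointly uniform. Given the messages alone, the non-silent symbols observed at sources $2,\dots,m$ are jointly uniform for the same reason. Hence Eve's view is independent of $M_{\mathcal S}$.

## V. Converse (Theorem 1)

Consider any sequence of reliable and secure codes for $\mathcal G(c,b)$. Measure entropies and rates in bundles, and write $\lesssim$ for an inequality that holds up to $o(1)$.

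Let $Z$ be the signal on $1\to z$. In the module of source $s$, name the signals as follows.

| Bundles | $s\to r$ | $o\to g$ | $u_j\to v_j$ | $t_j\to y_j$ | $s\to\mu_l$ | $\mu_l\to d$ |
|---|---|---|---|---|---|---|
| Signal | $K$ | $G$ | $Q_j$ | $Y_j$ | $P_l$ | $V_l$ |

Put $F=(Q_1,\dots,Q_n)$, $Y=(Y_1,\dots,Y_k)$, $V=(V_1,\dots,V_k)$ and $O_s=(Y,V)$. The topology gives these functional dependencies:

- $Z$ and $G$ are functions of $X_1$.
- $F$ and $Y$ are functions of $(K,X_1)$.
- $Q_{i_j}$ is a function of $(Q_j,X_1)$, because it is the last signal on the same wire.
- $Y_j$ is a function of $(Q_j,J_j)$, where $J_j=(Z,G,Q_{B_j},Y_{B_j})$. By induction, $Y_1,\dots,Y_n$, and hence every $J_j$, are functions of $(Z,G,F)$.
- $V_l$ is a function of $(P_l,F,X_1)$.

Let $\Omega=(X_1,M_s,O_s)$, and define
$$h(A)=H(Q_A|\Omega)\quad(A\subseteq[n]),\qquad\kappa_s=h([n]),\qquad\eta_s=H(O_s|X_1,M_s).$$
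Informally, $\kappa_s$ is the amount of key removed inside the module, and $\eta_s$ is the amount that leaves it.

The function $h$ is a scaled average of entropy functions, so $h\in\bar\Gamma_n^*$. Therefore
$$\sum_{j=1}^kh(i_j|B_j)\ge\Lambda\kappa_s.\tag{6}$$
Also, $\kappa_s\le H(K)\le1$.

*Step 1: a removed key limits the output.* For $j>n$,
$$\begin{aligned}H(Y_j|J_j)&=H(Q_j|J_j)-H(Q_j|J_j,Y_j)\\&\le1-H(Q_j|Q_{B_j},\Omega)\\&\le1-h(i_j|B_j).\end{aligned}$$
Since $H(F)\le n$, it follows that
$$H(F,Y|Z,G)\le k-\sum_{j>n}h(i_j|B_j).$$
On the other hand,
$$H(F|Z,G,Y)\ge\kappa_s=\sum_{j\le n}h(i_j|B_j).$$
Subtracting and using (6) gives $H(Y|Z,G)\le k-\Lambda\kappa_s$.

Now $H(G)\le b$ and $H(Y)\le k$, so $H(Y|Z)\le k-(\Lambda\kappa_s-b)^+$. Since $\Lambda\ge1$ and $\kappa_s\le1$, we have $(\Lambda\kappa_s-b)^+\ge\kappa_s-\theta$. Adding $H(V)\le k$ gives
$$H(O_s|Z)\le2k+\theta-\kappa_s.\tag{7}$$

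*Step 2: the message needs a key.* Eve can tap all of $P_l$, and $(P_l,M_s)$ is independent of $X_1$. Thus $I(P_l;M_s|X_1)=o(1)$, and
$$I(V_l;M_s|X_1,F)\le I(P_l;M_s,F|X_1)\lesssim H(F|X_1,M_s).$$
Adding $H(V_l|X_1,M_s,F)$ gives
$$H(V_l|X_1,F)\lesssim H(F,V_l|X_1,M_s)\le H(F,O_s|X_1,M_s)=\kappa_s+\eta_s.$$

Eve can also tap all of $K$. Given $X_1$, the other modules are independent of this one. Fano's inequality therefore gives
$$R_s\lesssim I(M_s;K,V|X_1)\lesssim H(V|X_1,K)\le\sum_{l=1}^kH(V_l|X_1,F).$$
Consequently,
$$R_s\lesssim k\min\{1,\kappa_s+\eta_s\}.\tag{8}$$

*Step 3: the sum rate.* The destination sees a function of $(Z,O_2,\dots,O_m)$, and $I(M_{\mathcal S};Z)=I(M_1;Z)=o(1)$. Hence
$$\begin{aligned}R(\mathcal S)&\lesssim I(M_{\mathcal S};O_2,\dots,O_m|Z)\\&\le\sum_{s\ge2}H(O_s|Z)-H(O_2,\dots,O_m|X_1,M_{\mathcal S})\\&\overset{(a)}=\sum_{s\ge2}\big(H(O_s|Z)-\eta_s\big)\\&\overset{(b)}\lesssim(m-1)(2k+\theta)-\frac1k\sum_{s\ge2}R_s.\end{aligned}\tag{9}$$
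Here (a) uses the independence of the modules given $X_1$, and (b) uses (7) and (8).

Apart from $Z$, only $(m-1)k$ bundles leave source 1, so $R_1\lesssim(m-1)k$. For $m=2$, this bound, (8) and (9) are the constraints in (4). For general $m$, adding $R_1/k\lesssim m-1$ to (9) gives
$$\Big(1+\frac1k\Big)R(\mathcal S)\lesssim(m-1)(2k+1+\theta).$$
Thus the sum rate is at most (5).

For a linear code, $h$ is a multiple of the rank function of subspaces taken modulo the span of $\Omega$. Then (6) holds with $1+\lambda_{\rm lin}(c)$ in place of $\Lambda$, and the rest of the proof is unchanged. This completes the proof of Theorem 1. ∎

**Remark 2.** The converse uses secrecy only on links that leave sources. It therefore remains valid if relays may randomize: fix their randomness to a value whose error probability is at most the average. Further destinations can also be added without changing $\mathcal R$, by giving each one a bundle from $z$ and sufficiently many bundles from $d$.

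## VI. Linear Code Constructions (Theorems 2 and 3)

We use a standard fact about linear network codes [3], [4]. Choose the coefficients over the algebraic closure of $\mathbb F_2$ *generically*, that is, outside the zeros of a suitable nonzero polynomial. Then the map from any set of source symbols to any set of links has rank equal to the min-cut between them. Each particular code has its coefficients in a finite field.

### A. Outer and Inner Bounds

**Lemma 2.** *Every $R\in\mathcal R$ satisfies $R(A)\le\rho(A)$. If $\rho\ge w$, then $R(\mathcal S)\le\rho-w$. If $C_A$ contains $w$ private links of every source in $A$, then $R(A)\le\rho(A)-w|A|$.*

*Proof.* The destination sees a function of $(Y_{C_A},X_{\mathcal S\setminus A})$. For any $W\subseteq C_A$, Fano's inequality gives
$$H(M_A)\le I(M_A;Y_W|X_{\mathcal S\setminus A})+(\rho(A)-|W|)N+o(N).$$
For the first claim take $W=\emptyset$, and for the second take $A=\mathcal S$ and $|W|=w$. For the third, let $W$ be the union of the private sets $W_s$, $s\in A$. Since $Y_{W_s}$ is a function of $X_s$, the mutual information equals $\sum_{s\in A}I(M_s;Y_{W_s})=o(N)$. ∎

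For link capacities $\gamma:\mathcal E\to[0,1]$, let $\rho_\gamma(A)$ be the min-cut from $A$ to $d$. This is a polymatroid rank function. Let $\rho_\gamma(A;W)$ be the least capacity of a link set that meets every path starting in $A$ and ending with a link of $W$.

**Lemma 3.** *Let $\gamma$, the rates $R\ge0$ and the key rates $\kappa\ge0$ be rational. Suppose that $(R+\kappa)(A)\le\rho_\gamma(A)$ for all $A\subseteq\mathcal S$, and that*
$$\kappa(\mathcal S\setminus A)+\rho_\gamma(A;W)\ge\rho_\gamma(\mathcal S;W)\quad\text{for all }A\subsetneq\mathcal S,\ |W|\le w.\tag{10}$$
*Then a linear code achieves $R$ with zero error and zero leakage.*

*Proof.* Clear denominators, split links into parallel links, and use a generic code. The first assumption lets $d$ decode all messages and keys.

By (10) and the min-cut formula, the map from the keys to $Y_W$ has rank $\rho_\gamma(\mathcal S;W)$, in the scaled units. The map from messages and keys together has no larger rank. Hence the contribution of the messages lies in the image of the keys, and $Y_W$ is independent of the messages. This last step is the rank test of [6]. ∎

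Taking $\gamma\equiv1$ and $\kappa_s=w$ gives $\mathcal R_{\rm sep}\subseteq\mathcal R$.

### B. Proof of Theorem 2

*Part 1.* Fix $s\in A$. Take $\rho$ link-disjoint paths from $\mathcal S$ to $d$. Each contains exactly one link of $C_{\mathcal S}$.

Consider the $w$ paths through the given private links of $s$. Up to and including that link, each consists of private links of $s$, starts in $U_A$, and ends outside $U_{\mathcal S}\supseteq U_A$. Thus $C_A$ contains $w$ private links of $s$. Lemma 2 now gives $\mathcal R\subseteq\mathcal R_{\rm sep}$.

*Part 2.* Suppose that source $j$ has fewer than $w$ private links in $C_{\mathcal S}$. Call a link *inner* if both its ends are in $U_{\mathcal S}$. Put $\epsilon=1/(\rho+1)$. Set $\gamma=1-\epsilon$ on inner links and $\gamma=1$ elsewhere. Set $\kappa_j=w-\epsilon$, and $\kappa_s=w$ for $s\ne j$.

A cut whose source side contains $U_{\mathcal S}$ has no inner link. Every other cut between $\mathcal S$ and $d$ has at least $\rho+1$ links, and so has capacity at least $\rho$. Hence $\rho_\gamma(\mathcal S)=\rho$.

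By (1), every nonempty $A$ satisfies
$$\rho_\gamma(A)\ge(1-\epsilon)\rho(A)>\rho(A)-1\ge w|A|.$$
Thus $\kappa$ lies in the polymatroid $\rho_\gamma$. Increase its coordinates greedily to a base $R+\kappa$. Then $R(\mathcal S)=\rho-mw+\epsilon$.

It remains to check (10). Its right side is at most $w$, so only $A=\mathcal S\setminus\{j\}$ needs attention. There are three cases.

- Some link of $W$ is reachable from $A$. Then $\rho_\gamma(A;W)\ge1-\epsilon\ge\epsilon$.
- All links of $W$ are private to $j$, and one is inner. Then $\rho_\gamma(\mathcal S;W)\le w-\epsilon$.
- All links of $W$ are private to $j$, and none is inner. Then every path from $\mathcal S$ ending in $W$ contains a private link of $j$ in $C_{\mathcal S}$. Hence $\rho_\gamma(\mathcal S;W)\le w-1$.

In each case (10) holds. ∎

### C. Proof of Theorem 3

The converse is Lemma 2. For achievability, we make the two keys arrive at $d$ in a single direction.

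The input $x$ of a scalar linear code lists the symbols on the links leaving the sources. Let $y_e(x)$ be the symbol on $e$, and let $T(x)$ be the vector received at $d$. Let $\mathcal T_s$ be the image under $T$ of the inputs supported at source $s$. Call the code *full* if $\dim\mathcal T_s=\rho_s$ for both sources and $\dim(\mathcal T_1+\mathcal T_2)=\rho$. Generic codes are full.

*Step 1: inputs that vanish at a first cut.* In a generic code, for each nonempty $A\subseteq\mathcal S$, some input supported at $A$ is nonzero exactly on the links with both ends in $U_A$.

To prove this, let $e$ be such a link. Suppose that a link set $D$ meets all paths from $A$ ending in $C_A\cup\{e\}$. The nodes reachable from $A$ without using $D$ form a set $U'\subseteq U_A$ with $\partial U'\subseteq D$. If $U'\ne U_A$, then $|D|>\rho(A)$ by the minimality of $U_A$. If $U'=U_A$, then $D\supseteq C_A\cup\{e\}$.

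Hence $C_A\cup\{e\}$ has rank $\rho(A)+1$ on inputs supported at $A$. So $y_e$ does not vanish identically on the kernel of $y_{C_A}$ among these inputs. A generic vector in that kernel has the required property.

*Step 2: an affine family of codes.* Put $U=U_{\mathcal S}$, and define inner links as above. Links leaving a source are private, so by assumption they are inner.

Let $\mathcal A$ be the set of codes in which the all-one input gives 1 on inner links and 0 on all others. Equivalently, for each link $e$ with tail in $U\setminus\mathcal S$, the coefficients of its inner predecessors sum to 1 if $e$ is inner, and to 0 otherwise. Thus $\mathcal A$ is an affine space.

It contains a full code. Take a generic code and the input $x$ from Step 1 for $A=\mathcal S$, and divide the symbol on each inner link $e$ by $y_e(x)$.

Let $\xi_s$ be the input that is all ones at source $s$ and zero at the other source.

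*Step 3: every link carries a key.* We claim that, for each non-inner link $e$, the polynomial $y_e(\xi_1)$ is not identically zero on $\mathcal A$. Use induction along a topological order of the nodes in which the sources come first. Let $v$ be the tail of $e$.

If a non-inner link enters $v$, its coefficient in $e$ is unconstrained, and the claim follows from the induction hypothesis.

Otherwise $e\in C_{\mathcal S}$. Within $U$, no set of at most one link separates $\mathcal S$ from $v$. If one did, the nodes still reachable within $U$ would form a proper subset of $U$ with at most $\rho$ outgoing links. This contradicts the minimality of $U$.

Suppose first that both sources reach $v$ within $U$. Menger's theorem then gives link-disjoint paths to $v$ within $U$, one from each source. Copy symbols along these paths, and send the sum of their last symbols on $e$. These choices are allowed in $\mathcal A$, since the characteristic is two. They give $y_e(\xi_1)=1$.

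Suppose instead that some source does not reach $v$ within $U$. Since $e$ is not private, some non-inner link $e'$ enters a node $u\in U\setminus\{v\}$ that reaches $v$ within $U$. Menger's theorem gives link-disjoint paths to $v$ within $U$: a path $P$ from $\mathcal S$ and a path $P'$ from $u$.

Start with a code in $\mathcal A$ for which $y_{e'}(\xi_1)\ne0$, and change coefficients only at $u$ and later nodes. At these nodes, copy along $P$, and copy along $P'$ after its first link. Send the sum of the two last symbols on $e$. Let $\alpha$ be the unconstrained coefficient of $e'$ in the first link of $P'$. Then
$$y_e(\xi_1)=\text{constant}+\alpha\,y_{e'}(\xi_1),$$
which is nonzero for some $\alpha$. This proves the claim.

A product of nonzero polynomials on an affine space is nonzero. Hence some full code in $\mathcal A$ has $y_e(\xi_1)\ne0$ on every non-inner link. On inner links, $y_e(\xi_1)+y_e(\xi_2)=1$. If each source $s$ adds an independent uniform multiple of $\xi_s$ to its input, every link is therefore independent of the messages.

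*Step 4: the rates.* In this code, $T(\xi_1)=T(\xi_2)\ne0$. Extend this vector to a basis of $\mathcal T_1$, and then, using vectors of $\mathcal T_2$, to a basis of $\mathcal T_1+\mathcal T_2$. Send message symbols along preimages of the added vectors. This achieves $(\rho_1-1,\rho-\rho_1)$. The common vector also shows that $\rho\le\rho_1+\rho_2-1$.

If $\beta_1=0$ and $\rho>\rho_1$, we need one more point. In this case every private link of source 1 has both ends in $U_{\{1\}}$. Take a generic code. For the key direction $\xi_1$, use the input from Step 1 with $A=\{1\}$. It masks all private links of source 1, and $T(\xi_1)=0$.

For $\xi_2$, use a generic input at source 2. It masks all remaining links, and $T(\xi_2)\notin\mathcal T_1$. Extending a basis of $\mathcal T_1$ by $T(\xi_2)$ and further vectors of $\mathcal T_2$ achieves $(\rho_1,\rho-\rho_1-1)$.

Put $a_s=\min\{\rho_s-\beta_s,\rho-1\}$. We have achieved $(a_1,\rho-1-a_1)$ and, by symmetry, $(\rho-1-a_2,a_2)$. Since $a_1+a_2\ge\rho-1$, every point of the stated region is dominated by a point on the segment between these two. ∎

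## VII. Applications of Theorem 1

### A. Undecidability (Corollary 1)

Yashfe [11] proves that no algorithm decides whether the rank function of a given finite matroid is almost entropic. This property holds if and only if it holds for every connected component, and one-element components always have it. So it is undecidable for connected matroids on $n\ge2$ elements.

For such a matroid, put
$$f(h)=\sum_{I\text{ independent}}\Big(\sum_{i\in I}h(i)-h(I)\Big)+\sum_{C\text{ circuit}}\ \sum_{i\in C}h(i\,|\,C\setminus\{i\}).$$
Every term is nonnegative on $\bar\Gamma_n^*$, and $f$ vanishes on the rank function.

Conversely, suppose that $h\in\bar\Gamma_n^*$ and $f(h)=0$. For each $i$ in a circuit $C$, we have $h(C)=\sum_{l\in C\setminus\{i\}}h(l)$. Hence $h(i)$ is constant on each circuit, and by connectedness it is constant on $[n]$. Also, $h(A)=h(I)$ for any maximal independent subset $I$ of $A$. Thus $h$ is a multiple of the rank function.

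Take $c$ and $t$ from (2). Then $\lambda(c)\ge t$, with equality exactly when the matroid is almost entropic. By (3), this holds exactly when $\mathcal G(c,t+1)$ has $\pi=w$. For $m=2$, (4) shows that it is also equivalent to $(kw,kw)\in\mathcal R$. ∎

### B. Products of Costs

**Lemma 4.** *From costs $c$ and $c'$, one can construct a cost $c''$ with*
$$\lambda(c'')=\lambda(c)\lambda(c'),\qquad\lambda_{\rm lin}(c'')\ge\lambda_{\rm lin}(c)\lambda_{\rm lin}(c').$$

*Proof.* Let $c=\sum_jh(i_j|B_j)$ have variables $[n]$. For each $j$, add a fresh copy $D_j$ of the variables of $c'$, and let $c'_j$ be the cost $c'$ on that copy. Let $D$ be the set of all variables, and put
$$c''(h)=\sum_j\Big(c'_j(h)+|c'|\,h(i_j|B_j\cup D_j)\Big)+|c|\,|c'|\,h(D\,|\,[n]).$$

Write $\lambda=\lambda(c)$ and $\lambda'=\lambda(c')$. For almost entropic $h$, the $j$-th summand is at least
$$\lambda'\big(h(D_j)+h(i_j|B_j\cup D_j)\big)\ge\lambda'h(i_j|B_j).$$
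Therefore
$$c''(h)\ge\lambda\lambda'h([n])+\lambda\lambda'h(D\,|\,[n])=\lambda\lambda'h(D).$$
The same argument applies to rank functions and $\lambda_{\rm lin}$.

For the upper bound, apply Lemma 1 to $c$ with a uniform $\ell$-bit word $K$, and let variable $i$ be $\phi_i(K)$. Define the variables in $D_j$ by applying Lemma 1 for $c'$ to the first $p_j$ bits of $\phi_{i_j}(K)$. Then $h(D)=\ell$, all the added conditional entropies vanish, and
$$c''(h)\le\sum_j(\lambda'+\epsilon)p_j\le(\lambda'+\epsilon)(\lambda+\epsilon)\ell.$$
Let $\epsilon\to0$. ∎

### C. Linear Codes and Approximation (Corollaries 2 and 3)

Fix a cost $c$ and rationals $1<x<y$. Let $c^r$ be the $r$-fold product from Lemma 4, and put
$$\mathcal G_r=\mathcal G\big(c^r,\lceil1+x^r\rceil\big),\qquad\delta_r=(m-1)w\,\frac{3+x^r}{y^r}.$$
Then $\delta_r\to0$. The right side of (3) is at least $mw-(m-1)w(\theta+1/k)$, and $k\ge\lambda_{\rm lin}(c^r)\ge\lambda(c^r)$. Theorem 1 therefore gives three implications for $\mathcal G_r$:

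- If $\lambda(c)\le x$, then $\pi=w$.
- If $\lambda(c)\ge y$, then $\pi\ge mw-\delta_r$.
- If $\lambda_{\rm lin}(c)\ge y$, then $\pi_{\rm lin}\ge mw-\delta_r$.

*Proof of Corollary 2.* The Ingleton form on four variables is nonnegative on all rank functions of subspaces and negative on some entropy function [21]. Applying (2) to it gives $\lambda(c)<t\le\lambda_{\rm lin}(c)$. Take a rational $x$ with $\lambda(c)<x<t$, take $y=t$, and choose $r$ large. ∎

*Proof of Corollary 3.* By (2), it suffices to compute $\lambda(c)$ when it is known to lie in $[2,|c|]$. Let $x<y$ trisect the current interval. Choose $r$ so that $(m-1)w-\delta_r$ exceeds twice the error of the assumed algorithm.

Its estimate for $\mathcal G_r$ excludes either $\pi=w$ or $\pi\ge mw-\delta_r$. It therefore excludes either $\lambda(c)\le x$ or $\lambda(c)\ge y$. This removes a third of the interval, and we repeat. ∎

## VIII. Conclusions

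Minimum cuts and linear codes solve multi-source multicast, and they solve secure single-source multicast. Both fail when the two problems are combined. With two sources, one destination and one tapped link, membership in the rate region is undecidable, and linear codes can pay nearly twice the optimal penalty.

For one destination and min-cuts above $w$ per source, it is nevertheless easy to recognize when separate encryption is optimal. We leave open whether a comparable test exists for several destinations.
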